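# Common Structure up to Increasing Links in Collections of Binary Bipartite Networks: An Obstruction to Identification at Every Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** To compare networks of different densities, Lacoste, Barbillon and Donnet proposed letting each network transform a shared block connectivity matrix by its own increasing function. The common structure is then the ranking of the entries of this matrix. We study this model for binary networks with known numbers of blocks, whose block proportions either vary between networks or are uniform.

We prove that the ranking cannot be identified from networks of bounded size, whatever the bound and however many networks are observed. This happens for a nested ranking with $3\times2$ blocks, and for *every* ranking once one side has at least 29 blocks and the other at least two.

We then determine the smallest gap between connection probabilities that large networks with $D$ dyads can resolve, for fixed numbers of blocks. It is $\exp(-\Theta(D))$ in the worst case, from $4\times2$ blocks on. It is $\exp(-\Theta(D^2))$ for almost all rankings when both sides have the same large number of blocks. Identifiability is restored by shared, pairwise distinct proportions, or by Poisson counts. Finally, for square networks with equally many row and column blocks, the unknown functions leave the minimax rate for estimating connection probabilities unchanged.

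## 1 Introduction

**Context.** Ecological networks recorded at different sites differ in species composition and in density. A comparison of their organization has to set both effects aside. The colBiSBM of Lacoste, Barbillon and Donnet (2025) handles composition: the networks share a connectivity matrix $\alpha$, and their block proportions may differ. For density, these authors propose as future work the relation $\alpha^m=d_m(\alpha)$, where $d_m$ is an arbitrary increasing function attached to network $m$. We call $d_m$ a *link*.

The purpose of a joint model is to recover from many networks what no single one reveals. Yet each new network now brings its own link and proportions, and it is observed only once. The basic question is whether accumulating networks eventually reveals the structure they share.

**Our contribution.** For binary networks with varying or uniform proportions, the answer is negative at every network size (Theorem 1). A condition on the ranking, automatic with at least 29 blocks on one side and two on the other, yields a second ranking that can generate exactly the same distribution of collections. The second ranking does not depend on the network size. The failure persists under small perturbations of the distribution of the links and proportions.

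Theorem 2 measures the obstruction. Suppose that the connection probabilities within each network differ by at least $g$. For fixed numbers of blocks, order $\log(1/g)$ dyads per network always suffice, provided both sides exceed a fixed size. Some nested rankings need that many. With equally many row and column blocks, sufficiently numerous, almost all rankings need exactly order $\sqrt{\log(1/g)}$ dyads.

Property 3 describes what bounded networks do identify. Theorem 4 shows, in the square case, that unknown links cost only a constant factor in the minimax risk for connection probabilities.

**Related work.** For a single block model, finitely many nodes identify the parameters under mild conditions (Allman, Matias and Rhodes, 2011; Celisse, Daudin and Pierre, 2012; Keribin et al., 2015). Grzesik, Král' and Pikhurko (2023) show that $4Q^2-Q$ nodes identify every $Q$-block graphon. Our Lemma B.1 adapts their use of uniquely colourable graphs.

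The identifiability statements for collections in Chabert-Liddell, Barbillon and Donnet (2024), who allow multiplicative links, and in Lacoste et al. (2025) start from the distribution of each network. We instead treat network-specific quantities as incidental parameters (Neyman and Scott, 1948). Convexity arguments for non-identification are familiar from binary panel data (Chamberlain, 2010), as are identified sets that shrink exponentially with panel length (Chernozhukov et al., 2013). Sogan and Rebafka (2026) raise the question of consistency with many bounded networks drawn from one graphon.

Parity obstructions to separating sets by polynomials are classical in real algebraic geometry (Bröcker, 1988). The logarithmic bounds in Theorem 2 parallel those for intersections of halfspaces (Minsky and Papert, 1969; Beigel, Reingold and Spielman, 1995; Sherstov, 2013). Like that literature, we use the construction of Newman (1964). The new mechanism is that label switching creates a parity obstruction even for rankings far from all their relabellings, and does so at the different scale $\exp(-\Theta(D^2))$.

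Theorem 4 builds on least squares analyses of biclustering (Gao et al., 2016) and seriation (Flammarion, Mao and Rigollet, 2019).

**Outline.** Section 2 defines the model. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Sections A–C of the Supplementary Material.

## 2 Joint modelling with increasing links

### 2.1 The bipartite block model

Fix $Q_1,Q_2\ge2$. In the biSBM with parameter $\theta=(\pi,\rho,\alpha)$, the $n_1$ rows receive independent labels $Z_i\sim\pi$ and the $n_2$ columns receive independent labels $W_j\sim\rho$. Given the labels, the entries $X_{ij}$ are independent Bernoulli variables with means $\alpha_{Z_iW_j}$. Write $P_\theta$ for the law of $X$, and set
$$
N=Q_1Q_2,\qquad Q=\max(Q_1,Q_2),\qquad D=n_1n_2 .
$$
A *cell* is a pair $(q,r)$ of a row block and a column block. A *relabelling* permutes the row blocks and the column blocks. Relabellings form a group $\mathcal G$, and $P_{\tau\theta}=P_\theta$ for $\tau\in\mathcal G$. The letters $c,C$ denote positive absolute constants.

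### 2.2 A collection with network-specific links

The networks are independent, with
$$
X^m\sim \mathrm{biSBM}\big(\pi^m,\rho^m,d_m(\alpha)\big),\qquad(\pi^m,\rho^m)\in\mathcal P,\qquad m=1,\dots,M .
$$
The entries of $\alpha$ are distinct, and $d_m$ is any strictly increasing map from these entries to $[0,1]$.

The set $\mathcal P$ of admissible proportions is nonempty, compact, convex and invariant under relabelling, and its elements have positive coordinates. One example is the set of all proportions bounded below by some $\varepsilon>0$. Another is the single pair of uniform proportions, which every such $\mathcal P$ contains. Our negative results pass to any larger set, in particular to the unrestricted proportions of the $\pi\rho$-colBiSBM.

The networks share only the linear order $\omega$ in which $\alpha$ ranks the cells. We call $\omega$ the *structure*, and write $a\succ b$ when it ranks $a$ above $b$. Two structures are *equivalent* if a relabelling maps one to the other. A structure is *nested* if, after relabelling, it decreases along every row and every column.

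For a *gap* $g>0$, define
$$
\Theta_\omega(g)=\big\{(\pi,\rho,\alpha)\in\mathcal P\times[0,1]^N:\ \alpha_a-\alpha_b\ge g\text{ whenever }a\succ b\big\},
$$
and let $\Theta_\omega=\bigcup_{g>0}\Theta_\omega(g)$. The model says that each network has its own parameter $\theta^m\in\Theta_\omega$.

### 2.3 Identifiability when each network is observed once

Let $K_\omega(g)$ be the convex hull of $\{P_\theta:\theta\in\Theta_\omega(g)\}$, a compact set. Two structures are *confusable at gap $g$* if $K_\omega(g)\cap K_{\omega'}(g)\ne\emptyset$. This condition decides whether they can be told apart.

- If they are confusable, there are laws on $\Theta_\omega(g)$ and $\Theta_{\omega'}(g)$ with the same mixture of the $P_\theta$. Drawing the $\theta^m$ independently from either gives the same law of the collection, for every $M$. By averaging, the two worst-case errors of any test sum to at least one, also over deterministic sequences $(\theta^m)$. The same holds for networks of unequal sizes at most $n_1\times n_2$.
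- Otherwise, strict separation gives a statistic $T$ with $\mathbb E_\theta T\ge1$ on $\Theta_\omega(g)$ and $\mathbb E_\theta T\le-1$ on $\Theta_{\omega'}(g)$. By Hoeffding's inequality, the sign of $\sum_mT(X^m)$ errs with probability exponentially small in $M$, uniformly over $(\theta^m)$.

The *resolution* $g^*(\omega)$, at size $n_1\times n_2$, is the supremum of the gaps at which $\omega$ is confusable with an inequivalent structure. It is zero if there is no such gap.

## 3 Statistical inference

### 3.1 Non-identifiability of the common structure

A *symmetric triple* of $\omega$ consists of three disjoint pairs of cells $I_1,I_2,I_3$, each consecutive in $\omega$, such that some relabelling maps $I_1$ to $I_2$, $I_2$ to $I_3$ and $I_3$ to $I_1$. The relabelling need not respect $\omega$ in any other way.

**Theorem 1.** *Let $Q_1,Q_2\ge2$. If $\max(Q_1,Q_2)\ge29$, every structure has a symmetric triple.*

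*For any numbers of blocks $Q_1,Q_2\ge2$, suppose that $\omega$ has a symmetric triple. Let $\omega'$ be obtained by exchanging the two cells of $I_1$ and the two cells of $I_2$. Then $\omega'$ is not equivalent to $\omega$, and the following hold for all $n_1,n_2\ge1$.*

*(1.1) The structures $\omega$ and $\omega'$ are confusable at gap $g=\exp(-C\,D^2N\log N)$.*

*(1.2) There is a law $\mu_0$ on $\Theta_\omega(g)$ such that every law on $\Theta_\omega$ sufficiently close to $\mu_0$ in total variation has the same mixture as some law on $\Theta_{\omega'}(g)$.*

For example, with $3\times2$ blocks, take the structures with rank matrices
$$
\omega=\begin{pmatrix}6&5\\4&3\\2&1\end{pmatrix},\qquad
\omega'=\begin{pmatrix}5&6\\3&4\\2&1\end{pmatrix}.
$$
The three rows form a symmetric triple. The first structure is nested and the second is not. Hence no test of nestedness is consistent throughout this model when network sizes are bounded.

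The reason for Theorem 1 is a parity constraint. Let $x_i$ be the difference within the pair $I_i$. The mean of a separating statistic is a polynomial that changes sign when $x_1$ and $x_2$ both change sign. When the $x_i$ lie on very different scales, one monomial dominates. Label switching forces its exponents $k_1,k_2,k_3$ to follow the scales as these are rotated among the pairs. Thus $k_1+k_2$, $k_2+k_3$ and $k_3+k_1$ would all be odd, although their sum is even.

### 3.2 Resolution of a collection

Let $\omega_{\rm lex}$ be the nested structure in which $(q,r)\succ(q',r')$ if $r<r'$, or if $r=r'$ and $q<q'$.

Write $\omega\approx\omega'$ if no four cells ranked $a,b,c,d$ by $\omega$ are ranked $b,d,a,c$ or $c,a,d,b$ by $\omega'$. Equivalently, the two orders differ by a *separable permutation*. This relation is reflexive and symmetric. Call $\omega$ *rigid* if there is no chain $\omega\approx\omega_1\approx\omega_2\approx\tau\omega$ with $\tau\in\mathcal G\setminus\{\mathrm{id}\}$.

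**Theorem 2.**

*(2.1) If $n_1,n_2\ge4Q^2$, every structure satisfies*
$$
g^*(\omega)\le4\exp\Big(-\frac{cD}{N^2\log N}\Big).
$$

*(2.2) If $Q_1\ge4$, then at every size $\omega_{\rm lex}$ is confusable with an inequivalent nested structure at gap $e^{-77D}/(4N)$.*

*(2.3) There are $c'>0$ and $n_0$, depending only on $Q_1,Q_2$, such that every rigid structure satisfies $g^*(\omega)\le\exp(-c'D^2)$ for $n_1,n_2\ge n_0$.*

*(2.4) As $Q_1=Q_2\to\infty$, the fraction of structures that are rigid tends to one.*

For fixed numbers of blocks and $\min(n_1,n_2)\to\infty$, Theorems 1 and 2 therefore give
$$
\log\frac1{g^*(\omega)}\asymp
\begin{cases}
n_1n_2&\text{if }\omega=\omega_{\rm lex}\text{ and }Q_1\ge4,\\
(n_1n_2)^2&\text{if }\omega\text{ is rigid and has a symmetric triple.}
\end{cases}
$$
Every structure with a symmetric triple lies between these two orders.

### 3.3 What bounded networks identify

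Call $\omega$ and $\omega'$ *distinguishable* if some statistic has positive mean throughout $\Theta_\omega$ and negative mean throughout $\Theta_{\omega'}$. Their mixtures then always differ, with no assumption on the gaps.

**Property 3.** *There is $n_0$, depending only on $Q_1,Q_2$, for which the following hold.*

*(3.1) If $n_1,n_2\ge n_0$ and no $\tau\in\mathcal G$ satisfies $\tau\omega'\approx\omega$, then $\omega$ and $\omega'$ are distinguishable.*

*(3.2) Let $\omega'$ differ from $\omega$ by one exchange of consecutive cells lying in different rows and different columns. They are confusable at some gap if $D<N(Q_1-1)(Q_2-1)/2$. They are distinguishable if $Q_1,Q_2$ are even and $n_1,n_2\ge4Q^2$.*

*(3.3) Consider instead the model in which all networks share unknown positive proportions $(\pi,\rho)$ and the links have an arbitrary law. If $n_1,n_2\ge n_0$ and each of $\pi,\rho$ has pairwise distinct coordinates, the mixture determines $(\pi,\rho,\omega)$ up to relabelling.*

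*(3.4) With Poisson entries in place of Bernoulli entries, the mixture determines $\omega$ up to relabelling once $n_1\ge Q_1$ and $n_2\ge Q_2$.*

Thus one exchange can be detectable at a finite size while two exchanges never are.

### 3.4 Estimation of the connection probabilities

Let $A^m_{ij}=d_m(\alpha_{Z^m_iW^m_j})$. In this subsection the proportions are unrestricted, $\alpha$ may have ties, and the links need only be nondecreasing.

**Theorem 4.** *Let $Q_1=Q_2=Q\ge2$ and $n_1=n_2=n$. Up to absolute constants, for all $M,n\ge1$,*
$$
\inf_{\widehat A}\ \sup\ \mathbb E\,\frac1{Mn^2}\sum_{m=1}^M\|\widehat A^m-A^m\|_F^2\ \asymp\ \min\Big\{1,\ \frac{Q^2}{Mn^2}+\frac{\log Q}{n}\Big\},
$$
*where the supremum is over $\alpha$, the links and the proportions. The lower bound already holds for identically distributed networks.*

The cost $Q^2/n^2$ of learning the connectivity is divided by $M$, just as when there are no links.

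## 4 Discussion

Increasing links preserve the benefit of pooling for prediction. For binary networks with varying proportions, they prevent consistent recovery of the ranking from bounded networks whenever a symmetric triple exists. By (1.2), this failure occupies an open set of link and proportion laws. By (3.4), it disappears with Poisson counts, so reducing counts to presence and absence can lose identifiability.

The obstruction involves nearly tied connection probabilities, and Theorem 2 shows that these ties must be very close in large networks. A lower bound on the gaps is therefore a sufficient remedy, and the network size it requires grows slowly as the bound decreases.

Our statistics are designed to prove identifiability. We make no claim about their variance or computational cost. We have also not determined the optimal dependence on $N$, characterized all confusable pairs, or decided whether orders strictly between $D$ and $D^2$ occur.

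# Supplementary Material

## A Proof of the non-identifiability results

For any statistic $T$, the function $p(\theta)=\mathbb E_\theta T$ is a polynomial invariant under relabelling. Its degree in $\alpha$ is at most $D$, and its total degree is at most $D+n_1+n_2\le3D$.

### A.1 Symmetric triples

**Existence.** By transposition, assume $Q_2\ge29$. Choose a row $q$ that does not contain the lowest cell. For each column $r$, pair $(q,r)$ with the cell $(q_r,r')$ immediately below it in $\omega$. These lower cells are distinct. One of three cases occurs.

*At least five pairs have $r'=r$.* Among them, three have equal $q_r$ or three have distinct $q_r$. Cycle their three columns, and also their rows $q_r$ if these are distinct.

*At least five pairs have $q_r=q$.* Any five edges of a path include three disjoint edges. We obtain three disjoint pairs in row $q$, and two 3-cycles of columns rotate them.

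*At least 21 pairs have $r'\ne r$ and $q_r\ne q$.* If three share the same $r'$, their rows $q_r$ are distinct. Cycle these rows and the three columns $r$.

Otherwise, each set $\{r,r'\}$ meets those of at most four other pairs: one with upper column $r'$, two with lower column $r$, and one with lower column $r'$. A greedy choice gives five pairs with disjoint sets of columns. Three of them have equal $q_r$ or three have distinct $q_r$. Cycle their columns $r$, their columns $r'$, and their rows $q_r$ if distinct.

Each case gives a symmetric triple.

**Inequivalence of $\omega$ and $\omega'$.** The only permutation of cells taking $\omega$ to $\omega'$ moves exactly four cells. Since $N\ge6$, a relabelling with this property must exchange two rows or two columns, each of length two.

Suppose it exchanges columns $r,r'$. Then $I_1$ and $I_2$ each meet both columns and together fill them. A relabelling taking $I_1$ to $I_2$ preserves $\{r,r'\}$, so it cannot take $I_2$ to a pair disjoint from $I_1\cup I_2$. This contradicts the existence of $I_3$. The case of rows is identical.

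### A.2 A dominant monomial

**Lemma A.1.** *Let $w_k\ge0$, $k\in\{0,\dots,D\}^3$, be not all zero, and let $\Gamma\ge4$. Every box in $\mathbb R^3$ whose sides are longer than $6\Gamma D$ contains a point $t$ such that, for some $k^*$,*
$$
\sum_{k\ne k^*}w_ke^{k\cdot t}<e^{4-\Gamma}\,w_{k^*}e^{k^*\cdot t}.
$$

*Proof.* Put $\Phi(t)=\max_k(\log w_k+k\cdot t)$. On each line parallel to an axis, $\Phi$ is convex and piecewise affine with slopes in $\{0,\dots,D\}$. It therefore has at most $D$ breakpoints. The points of the line within $\Gamma$ of a breakpoint have total length at most $2\Gamma D$.

For each axis, such points fill less than a third of the box. Hence the box contains a point $t$ such that $\Phi$ is affine on all three segments $[t-\Gamma e_i,t+\Gamma e_i]$. Let $k_i^*$ be the slopes. Evaluation at the endpoints gives, for every $k$,
$$
\log w_k+k\cdot t\le\Phi(t)-\Gamma\|k-k^*\|_\infty .
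$$
In particular, $k^*$ attains the maximum. At most $26j^2$ integer points lie at sup-distance $j\ge1$ from $k^*$, and
$$
\sum_{j\ge1}26j^2e^{-\Gamma j}\le e^{4-\Gamma}\sum_{j\ge1}26j^2e^{-4j}<e^{4-\Gamma}.\qquad\square
$$

### A.3 Proof of (1.1) and (1.2)

We use the Remez inequality of Brudnyi and Ganzburg (1973). If $Y\subset\mathbb R^d$ is a convex body, $E\subset Y$ has positive volume, and $f$ is a polynomial of degree at most $k$, then
$$
\sup_Y|f|\le\big(4d\,|Y|/|E|\big)^k\sup_E|f|. \tag{S1}
$$

We show that the relative interiors of $K_\omega(g)$ and $K_{\omega'}(g)$ meet. Suppose they do not. The two sets can then be separated by a hyperplane that does not contain both (Rockafellar, 1970, Theorem 11.3). So there is a mean $p(\theta)=\mathbb E_\theta T$, not identically zero on $\mathcal P\times[0,1]^N$, with
$$
p\ge0\ \text{ on }\Theta_\omega(g),\qquad p\le0\ \text{ on }\Theta_{\omega'}(g). \tag{S2}
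$$

**Coordinates.** Write $I_i=\{a_i,b_i\}$ with $a_i\succ b_i$, and set $x_i=(\alpha_{a_i}-\alpha_{b_i})/2$. Let $y$ consist of the proportions, the three midpoints $(\alpha_{a_i}+\alpha_{b_i})/2$, and the other $N-6$ entries of $\alpha$. It lies in $Y=\mathcal P\times[0,1]^{N-3}$, a convex body of dimension at most $2N$ within its affine hull. Expand
$$
p=\sum_kc_k(y)\,x^k,\qquad w_k=\max_Y|c_k|.
$$
The $w_k$ are not all zero.

The relabelling attached to the triple maps $Y$ onto itself and rotates $x_1,x_2,x_3$ up to signs. Since it preserves $p$, *the weights $w_k$ are invariant under cyclic shifts of $k$.*

**A region where the signs are prescribed.** The structure $\omega$ orders the $N-3$ connectivity coordinates of $y$. Let $B\subset Y$ be the set where the $j$th lowest of them is within $1/(8N)$ of $j/N$, for every $j$. Its relative volume is $\lambda=(4N)^{-(N-3)}$.

Take $y\in B$ and $g\le|x_i|\le1/(8N)$. The parameter belongs to $\Theta_\omega(g)$ when $x$ has signs $(+,+,+)$. It belongs to $\Theta_{\omega'}(g)$ when $x$ has signs $(-,-,+)$.

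**Choice of $x$.** Set
$$
\Lambda=(24N/\lambda)^{3D},\qquad\Gamma=4+\log(2\Lambda).
$$
Then $\Gamma=O(DN\log N)$. If the constant in (1.1) is large enough, the cube $[\log g,-\log(8N)]^3$ has sides longer than $6\Gamma D$. Lemma A.1 gives $t$ in this cube and $k^*$ such that
$$
\sum_{k\ne k^*}w_ke^{k\cdot t}<\frac{w_{k^*}}{2\Lambda}\,e^{k^*\cdot t}. \tag{S3}
$$
By cyclic invariance, (S3) also holds after shifting $t$ and $k^*$ simultaneously. The shifted points remain in the cube.

**Choice of $y$.** Let $k$ be a cyclic shift of $k^*$. By (S1), the set $\{y\in Y:|c_k(y)|\le w_k/(2\Lambda)\}$ has relative volume less than $\lambda/3$. These at most three sets cannot cover $B$. Fix $y\in B$ outside all of them.

**Parity.** Let $(\log|x_i|)_i$ be any cyclic shift of $t$. By (S3), $p(x,y)$ is nonzero and has the sign of the term indexed by the same shift of $k^*$. By (S2), this sign changes when $x_1$ and $x_2$ both change from positive to negative.

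The three shifts show that
$$
k_1^*+k_2^*,\qquad k_2^*+k_3^*,\qquad k_3^*+k_1^*
$$
are all odd. Their sum is even, a contradiction. The relative interiors therefore meet, which proves (1.1).

**Stability.** A polynomial vanishing on $\Theta_{\omega'}(g)$ vanishes on $\mathcal P\times[0,1]^N$. Thus the affine hull of $K_{\omega'}(g)$ contains every mixture of the model. Choose $\mu_0$ on $\Theta_\omega(g)$ whose mixture lies in the relative interior of $K_{\omega'}(g)$. The mixture of any law close enough to $\mu_0$ also lies in $K_{\omega'}(g)$. This proves (1.2) and completes Theorem 1. $\square$

### A.4 Proof of (2.2)

Obtain $\widetilde\omega$ from $\omega_{\rm lex}$ by moving the cell $(1,2)$ up two places. Both structures decrease along every row and column. Only the identity relabelling preserves this property, so they are inequivalent.

Use uniform proportions and the following family of matrices. Start from $\omega_{\rm lex}$ and merge the last three cells of each column $r$ into one level $\ell_r$. Merge the cell $(1,2)$ into the level $\ell_1$ as well. All merged groups are consecutive. Give the resulting levels the values $1/N,2/N,\dots$ in increasing order, and then perturb the last three rows:
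$$
\alpha_{Q_1-3+i,\,r}=\ell_r+x_i,\qquad i=1,2,3 .
$$

Let $g=e^{-77D}/(4N)$. Inside $[\log g,-\log(4N)]$, choose three intervals of length $25D$ at mutual distance at least one. Require $\log|x_i|$ to lie in the $i$th interval. All entries of $\alpha$ then differ by at least $g$. After sorting the last three rows, the structure is $\omega_{\rm lex}$ if all $x_i$ are positive, and $\widetilde\omega$ if exactly one is positive.

Suppose the structures are not confusable at gap $g$. Strict separation gives a polynomial $p(x)$ of degree at most $D$ that is positive for the signs $(+,+,+)$ and negative for $(+,-,-)$, $(-,+,-)$ and $(-,-,+)$.

Apply Lemma A.1 to the absolute values of its coefficients, with $\Gamma=4$. At some admissible $(|x_1|,|x_2|,|x_3|)$, a single monomial determines the sign of $p$. Each variable is negative in exactly two of the four patterns, so the product of the four values of this monomial is positive. The product of the four values of $p$ is negative, a contradiction. $\square$

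## B Proof of the identifiability results

### B.1 From polynomials to statistics

**Lemma B.1.** *Let $n_1,n_2\ge4Q^2$. There is a function $\kappa(\theta)$, positive when the proportions are positive and $\alpha$ has distinct entries, with the following property. For every polynomial $f(\alpha)$ of degree at most $D/(4N)$ in each entry, some statistic $T_f$ satisfies*
$$
\mathbb E_\theta T_f=\kappa(\theta)\sum_{\tau\in\mathcal G}f(\tau\alpha).
$$

*Proof.* Choose even integers $s_i$ with $n_i/(2Q_i)\le s_i\le(n_i-Q^2)/Q_i$. This is possible because the interval has length at least two. Select $s_1Q_1$ *main rows*, indexed cyclically, and divide them into classes by their index modulo $Q_1$. Select $s_2Q_2$ main columns in the same way. At least $Q^2$ rows and $Q^2$ columns remain.

For each class $q$ and each $1\le j<Q_1$, take a new remaining column $v$ and form
$$
\prod_{i\equiv q}(X_{iv}-X_{i+j,v}).
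$$
The entries involved are distinct. Given the main labels, its mean is
$$
\sum_r\rho_r\prod_{i\equiv q}(\alpha_{Z_ir}-\alpha_{Z_{i+j}r}).
$$

Let $U_1$ be the product of all these statistics. Its conditional mean vanishes unless every $Q_1$ consecutive main rows have distinct labels. That condition forces $Z_{i+Q_1}=Z_i$, so the labels define a bijection from classes to blocks. Each bijection has probability $\prod_q\pi_q^{s_1}$ and gives the same conditional mean
$$
\prod_{q\ne q'}\sum_r\rho_r(\alpha_{qr}-\alpha_{q'r})^{s_1}>0 .
$$
Define $U_2$ symmetrically, using the main columns and the remaining rows.

Each pair of a row class and a column class contains $s_1s_2\ge D/(4N)$ entries. Define $U_f$ by replacing every power $\alpha_{qr}^k$ in $f$ by a product of $k$ distinct entries from the classes $(q,r)$. Given two bijections, the mean of $U_f$ is $f(\tau\alpha)$ for the corresponding relabelling $\tau$.

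The variables $U_1,U_2,U_f$ are independent given the main labels. Take $T_f=U_1U_2U_f$ and sum over the bijections. $\square$

### B.2 Proof of (2.1)

For an integer $L\ge1$, put $g=2^{1-L}$ and
$$
\nu(x)=\prod_{j=0}^{L-1}(x+2^{-j})^2 .
$$
For $g\le x\le1$, we have $0\le\nu(-x)\le\nu(x)/9$. Indeed, every factor of the ratio is at most one, and a factor with $2^{-j}\le x\le2^{1-j}$ is at most $1/9$.

Set $k=\lceil\log_9(2N)\rceil$ and $z=9^{-k}$, and define
$$
f_\omega(\alpha)=\prod_{a\succ b}\nu(\alpha_a-\alpha_b)^k,
$$
the product being over all pairs as ordered by $\omega$. On $\Theta_\omega(g)$, we have $f_\omega>0$ and $f_{\omega'}\le z^{\mathrm{inv}(\omega,\omega')}f_\omega$, where $\mathrm{inv}$ counts discordant pairs. Moreover,
$$
\sum_{\omega'}z^{\mathrm{inv}(\omega,\omega')}=\prod_{j=1}^N(1+z+\dots+z^{j-1})\le(1-z)^{-(N-1)}<2 .
$$
Thus $f_\omega>\sum_{\omega'\ne\omega}f_{\omega'}$ on $\Theta_\omega(g)$. For inequivalent $\omega,\omega'$, the sum $\sum_\tau(f_\omega-f_{\omega'})(\tau\alpha)$ is consequently positive on $\Theta_\omega(g)$ and negative on $\Theta_{\omega'}(g)$.

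The degree in each entry is less than $2kLN$. Lemma B.1 applies with $L=\lfloor D/(8kN^2)\rfloor$ and gives
$$
g^*(\omega)\le4\cdot2^{-D/(8kN^2)}.
$$
If this value of $L$ is zero, the bound is trivial. $\square$

### B.3 A comparison that needs no gap

Define
$$
h_\omega(\alpha)=\prod_{a\succ b\succ c\succ d}\big[(\alpha_a-\alpha_c)(\alpha_b-\alpha_d)(\alpha_a-\alpha_d)\big]^2 .
$$

**Lemma B.2.** *On $\Theta_\omega$, we have $h_\omega>0$, and $h_{\omega'}\le h_\omega/64$ whenever $\omega'\not\approx\omega$.*

*Proof.* Fix four cells, and let $u,v,w>0$ be the successive gaps between their sorted entries. Any order of the four cells defines a path through them. Its factor in $h$ is the squared product of the three distances that are not edges of the path.

Any $j$ of the gaps divide the cells into $j+1$ groups, so at least $j$ edges of the path cross one of those gaps. By Hall's theorem, each gap can be assigned a distinct edge crossing it. The product of the edge lengths is therefore at least $uvw$. The product of all six distances is fixed, so the sorted order maximizes the factor.

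If $\omega'\not\approx\omega$, some four cells follow the path $b,d,a,c$. Its three non-edges have product $uvw$. For the sorted order the product is $(u+v)(v+w)(u+v+w)\ge8uvw$. Squaring and multiplying over all quadruples proves the lemma. $\square$

**Proof of (3.1).** Choose $k$ with $64^k>|\mathcal G|$, and take $f=h_\omega^k-h_{\omega'}^k$. By Lemma B.2, $\sum_\tau f(\tau\alpha)$ is positive on $\Theta_\omega$ and negative on $\Theta_{\omega'}$. Its degree depends only on $Q_1,Q_2$, so Lemma B.1 concludes. $\square$

### B.4 Proof of (2.3) and (2.4)

**Proof of (2.3).** Let $\omega$ be rigid and $\omega'$ inequivalent to it. By (3.1), we may relabel $\omega'$ and assume $\omega'\approx\omega$. For $\tau\ne\mathrm{id}$, neither $\tau\omega$ nor $\tau\omega'$ is related by $\approx$ to either of $\omega,\omega'$. Otherwise a chain of at most three steps would join $\omega$ to $\tau\omega$.

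For an integer $J\ge1$, put $R=2^J$ and
$$
u(x)=x\prod_{j=1}^J(x^2+R^{2-4j}),\qquad v(x)=\prod_{j=1}^J(x^2+R^{-4j}).
$$
The ratio $u/v$ has the sign of $x$. Replacing every two-term sum by its larger term changes $|u/v|$ by a factor between $2^{-J}$ and $2^J$. At $|x|=R^{-t}$, the result of this replacement is $R^{\varphi(t)}$, where
$$
\varphi(t)=-t+2\sum_{j=1}^J\big[\min(t,2j)-\min(t,2j-1)\big].
$$
On $[0,2J]$, this function starts at zero and has slopes $-1,+1,-1,\dots$ on successive unit intervals. It stays in $[-1,0]$. With $g=4^{-J^2}$, we obtain
$$
4^{-J}\le|u(x)/v(x)|\le2^J\qquad(g\le|x|\le1). \tag{S4}
$$

Choose cells $a,b$ with $a$ above $b$ in $\omega$ and below $b$ in $\omega'$. Let $V(\alpha)$ be the product of $v(\alpha_e-\alpha_{e'})$ over all unordered pairs of cells. It is positive and invariant under relabelling. Consider the polynomial
$$
f=(h_\omega^k+h_{\omega'}^k)\,V\,\frac{u(\alpha_a-\alpha_b)}{v(\alpha_a-\alpha_b)},
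$$
where $k$ is the least integer with $64^k>2|\mathcal G|\,8^J$. On $\Theta_\omega(g)$, Lemma B.2 and (S4) give
$$
\sum_\tau f(\tau\alpha)\ge Vh_\omega^k\big(4^{-J}-2|\mathcal G|\,64^{-k}2^J\big)>0 .
$$
The same estimate with $h_{\omega'}$ shows that the sum is negative on $\Theta_{\omega'}(g)$.

The degree of $f$ is at most $C'J$, with $C'$ depending only on $Q_1,Q_2$. Lemma B.1 applies with $J=\lfloor D/(4NC')\rfloor$. For large enough sizes this gives $g^*(\omega)\le\exp(-c'D^2)$. $\square$

**Proof of (2.4).** Take $\omega$ uniformly at random. Fix $\tau\ne\mathrm{id}$, let $S$ be the set of cells it moves, and put $k=|S|\ge2Q$.

The relation $\approx$ is preserved by restriction to $S$. Separable permutations of $k$ points are counted by a large Schröder number, which is at most $6^k$ (West, 1995). A three-step chain from $\omega$ to $\tau\omega$ thus requires their relative permutation on $S$ to lie in a fixed set of size at most $216^k$.

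This relative permutation is uniform on the conjugacy class of $\tau|_S$, which has no fixed points. If it has $m_j$ cycles of length $j$, its centralizer has size $\prod_jj^{m_j}m_j!\le k^{k/2}$. The class therefore has at least $(\sqrt k/e)^k$ elements, and the chain has probability at most $(216e/\sqrt k)^k$.

A relabelling that moves $k$ cells moves at most $k/Q$ rows and $k/Q$ columns. There are at most $Q^{2k/Q}\le3^k$ such relabellings. Hence
$$
\mathbb P(\omega\text{ is not rigid})\le\sum_{k\ge2Q}(648e/\sqrt k)^k\longrightarrow0.\qquad\square
$$

### B.5 Proof of (3.2)–(3.4)

**Proof of (3.2).** Suppose the structures are confusable at no gap. The convex hulls of their laws are then disjoint. As in (S2), there is a mean $p$, not identically zero on $\mathcal P\times[0,1]^N$, that is nonnegative on $\Theta_\omega$ and nonpositive on $\Theta_{\omega'}$.

For all proportions in $\mathcal P$, it vanishes on an open part of the hyperplane where the exchanged entries agree, and hence on that hyperplane. By relabelling, it vanishes whenever two entries in different rows and columns agree. There are $N(Q_1-1)(Q_2-1)/2$ such hyperplanes, so $D$ is at least this number.

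If $Q_1,Q_2$ are even, every relabelling is an even permutation of the cells. The polynomial $\prod_{a\succ b}(\alpha_a-\alpha_b)$ is then invariant, positive on $\Theta_\omega$ and negative on $\Theta_{\omega'}$. Its degree in each entry is $N-1\le D/(4N)$, so Lemma B.1 applies. $\square$

**Proof of (3.3).** We first extend Lemma B.1 to polynomials $f(\pi,\rho,\alpha)$. Take an additional row, and multiply its entries in $k$ main columns of class 1. Given the main labels, the mean is $m_k=\sum_q\pi_q\alpha_{q1}^k$, evaluated at the relabelled parameter. Separate additional rows give products of the $m_k$.

By Lagrange interpolation, $\pi_q\prod_{q'\ne q}(\alpha_{q1}-\alpha_{q'1})$ is a polynomial in $\alpha$ and $m_0,\dots,m_{Q_1-1}$. Columns are treated symmetrically. Let $H(\alpha)$ be a sufficiently high even power of
$$
\prod_{q<q'}(\alpha_{q1}-\alpha_{q'1})\prod_{r<r'}(\alpha_{1r}-\alpha_{1r'}).
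$$
Then $Hf$ is a polynomial in $\alpha$ and these moments. At a size depending only on $Q_1,Q_2$ and $\deg f$, the construction of Lemma B.1 gives a statistic with mean
$$
\kappa(\theta)\sum_\tau H(\tau\alpha)f(\tau\theta),
$$
where $\kappa$ and $H$ are positive throughout the model.

Let $(\pi^\circ,\rho^\circ)$ be the true proportions. With $e_j$ the elementary symmetric polynomials, first take
$$
f=\sum_j\big(e_j(\pi)-e_j(\pi^\circ)\big)^2+\sum_j\big(e_j(\rho)-e_j(\rho^\circ)\big)^2 .
$$
The mean is zero under the true model. It is positive under any competing model whose proportions are not a relabelling of the true ones. We may therefore relabel a competitor with the same mixture so that the proportions agree.

Next, for cells $a,b$, take
$$
f=(\alpha_a-\alpha_b)\prod_{q<q'}\frac{\pi_q-\pi^\circ_{q'}}{\pi^\circ_q-\pi^\circ_{q'}}\prod_{r<r'}\frac{\rho_r-\rho^\circ_{r'}}{\rho^\circ_r-\rho^\circ_{r'}} .
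$$
Every non-identity permutation sends some index to a larger one, so only $\tau=\mathrm{id}$ contributes. Under any law of the links, the sign of the mean tells whether $a\succ b$. The two structures therefore coincide. $\square$

**Proof of (3.4).** Let $A$ be the random matrix of Poisson means. For $s_{ij}\in[0,1]$,
$$
\mathbb E\prod_{ij}(1-s_{ij})^{X_{ij}}=\mathbb E\exp\Big(-\sum_{ij}s_{ij}A_{ij}\Big).
$$
By uniqueness of Laplace transforms, the mixture determines the law of $A$. With positive probability, its upper-left $Q_1\times Q_2$ submatrix has distinct entries. On this event every block appears exactly once, and the ranking of the submatrix is a relabelling of $\omega$. $\square$

## C Proof of the minimax result

**Upper bound.** An *index* specifies the labels of all nodes and, for each $m$, a nondecreasing map $\tilde d_m:\{1,\dots,N\}\to\{0,1/n,\dots,1\}$. The set $\mathcal J$ of indices satisfies
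$$
\log|\mathcal J|\le Mn\big(2\log Q+\log(N+1)\big)\le5Mn\log Q .
$$
For an index with labels $(z,w)$, consider all arrays $B^m_{ij}=\tilde d_m(t_{z^m_iw^m_j})$, where each cell $a$ independently chooses $t_a\in\{1,\dots,N\}$. Let $\widehat A$ minimize $\|X-B\|^2$ over all indices and choices. Norms here are Euclidean norms over the whole collection.

Condition on the true labels and put $\xi=X-A$. Rounding the true links gives a candidate $A^\circ$ with $\|A^\circ-A\|^2\le M$. The least squares inequality and $\mathbb E\langle\xi,A^\circ-A\rangle=0$ yield
$$
\mathbb E\|\widehat A-A\|^2\le2M+\mathbb E\max_B\big\{4\langle\xi,B-A\rangle-\|B-A\|^2\big\}. \tag{S5}
$$

For a fixed index, the maximum is a sum of $N$ independent variables, one per cell:
$$
Y_a=\max_t\big\{4\langle\xi,v_t-A\rangle-\|v_t-A\|^2\big\}.
$$
Here all vectors are restricted to the entries assigned to cell $a$, and $v_1\le\dots\le v_N$ coordinatewise. For $t\le t'\le t''$, monotonicity gives
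$$
\|v_{t''}-v_t\|^2\ge\|v_{t''}-v_{t'}\|^2+\|v_{t'}-v_t\|^2 .
$$
Consequently the set $S_u=\{0\}\cup\{v_t-A:\|v_t-A\|\le u\}$ has $\varepsilon$-covering number at most $2+4u^2/\varepsilon^2$.

Its entropy integral and diameter are at most $Cu$. The tail form of Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) therefore gives
$$
\mathbb P\Big(\sup_{v\in S_u}\langle\xi,v\rangle>Cu(1+s)\Big)\le2e^{-s^2},\qquad s\ge0 .
$$
If $Y_a>y$, then this supremum exceeds $u^2/8$ for some $u^2=2^jy$ with $j\ge0$. Summing over $j$ gives $\mathbb P(Y_a>y)\le Ce^{-cy}$. Thus $\mathbb Ee^{\beta Y_a}\le C$ for an absolute $\beta>0$.

By independence and Jensen's inequality, the expected maximum in (S5) is at most $\beta^{-1}(\log|\mathcal J|+N\log C)$. Dividing by $Mn^2$ proves the upper bound, since the loss is also at most one.

**Lower bound.** We use two experiments with identity links. In each, after some labels are revealed, every entry has mean $1/2+\eta\epsilon$. The signs $\epsilon$ are independent and fair, and each is shared by a known group of entries.

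Suppose that the group containing any given entry has expected size at most $b$, where $b\ge1$. Take $\eta^2=1/(64b)$. With probability at least $1/2$, the group has at most $2b$ entries. The Kullback–Leibler divergence between its two signs is then at most $2b\cdot16\eta^2=1/2$. By Pinsker's inequality, every rule mistakes the sign with probability at least $1/4$. The risk per entry is therefore at least $\eta^2/8=c/b$.

In the first experiment, use uniform proportions, draw $\alpha_{qr}=1/2+\eta\epsilon_{qr}$, and reveal all labels. The expected group size is at most $1+2n/Q+Mn^2/Q^2$, so we may take $b=2+2Mn^2/Q^2$.

In the second, put $k=\lfloor\log_2Q\rfloor$. Use $k$ equally likely column blocks and $2^k$ equally likely row blocks indexed by $q\in\{-1,1\}^k$. Set $\alpha_{qr}=1/2+\eta q_r$ and reveal the column labels. The signs are the coordinates of the row labels, and we may take $b=1+n/k$.

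The larger of the two bounds $c/b$ has the order stated in Theorem 4. $\square$
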